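# Lattice Quadrature for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite mixtures of Gaussians with a common variance are a basic tool for approximating densities. Existing bounds on the number of components needed for a given accuracy leave a constant factor undetermined. We find this factor in the limit of narrow components, by treating the centers and weights as a quadrature rule for band-limited functions. Let $g$ be a Gaussian density on $\mathbb R^d$, or more generally a Gaussian smoothing of a log-concave law. The least number of components of width $h$ that approximate $g$ within Kullback–Leibler divergence $\epsilon$ is

$$(1+o(1))\,\frac{q_d}{(2\pi h)^d}\int\Big(\log_+\frac{g}{\epsilon}\Big)^{d/2}$$

as $h$ and $\epsilon$ tend to 0 at arbitrary rates. The constant $q_d$ depends only on the dimension, and it lies between the linear programming and lattice bounds of sphere packing. In particular $q_8=2^{-4}$, $q_{24}=2^{-24}$, and $q_2=0.8660\ldots$. In dimension 8, every asymptotically optimal mixture is locally arranged on the $E_8$ lattice. We also obtain sharp node counts for Gaussian kernel quadrature with convex weights and for constellations on the vector Gaussian channel.

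## 1 Introduction

Gaussian location mixtures appear throughout machine learning and statistics. Such a mixture has density $\sum_{i=1}^n a_i\,\mathcal N(x_i,h^2I)$, with centers $x_i\in\mathbb R^d$, convex weights $a_i$, and a shared width $h$. The number of components needed to approximate a given density controls entropy bounds in density estimation [7, 13] and the bias of variational inference with mixtures [8]. It also measures how many nodes a quadrature rule needs for the Gaussian kernel [9], and how many symbols are needed to approach the capacity of a Gaussian channel [18].

The usual way to build a small mixture is to match moments. In one dimension this is optimal up to a constant factor. Ma, Wu and Yang [11] showed that a Gaussian target takes on the order of $h^{-1}\log(1/\epsilon)$ components to reach error $\epsilon$. Tensor products then give order $(h^{-1}\log(1/\epsilon))^d$ in dimension $d$.

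The missing constant matters. The error decays like $\exp(-c\,n^{1/d})$, so a constant factor in $n$ changes the exponential rate $c$. Bounds of the right order also cannot tell us whether a product grid is a good arrangement of centers. To our knowledge, the sharp constant was not known in any dimension $d\ge2$.

We determine it as $h\to0$. Near a typical point, an accurate mixture must act as a positive quadrature rule that integrates all low frequencies exactly. Conversely, such rules can be patched into an accurate mixture at negligible cost. The problem therefore reduces to finding the sparsest positive rule for a ball of frequencies, which we relate to sphere packing. There are three groups of results.

- In Sections 3.2 and 3.3, we prove matching upper and lower bounds on the number of components, in every dimension and for five measures of error. They involve a single constant $q_d$, which does not depend on the target or on the measure of error.
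- In Section 3.4, we evaluate $q_d$ exactly for $d=1,8,24$ and to four digits for $d=2$. We also show that optimal mixtures in $\mathbb R^8$ are locally copies of $E_8$.
- In Section 4, we specialize to Gaussian targets, kernel quadrature and constellations. In dimension 8, the best product rule is asymptotically $105\pi^4\approx10228$ times larger than necessary.

## 2 Related Work

Wu and Verdú [18] showed that Gauss–Hermite constellations approach the capacity of the scalar Gaussian channel exponentially fast, and left the optimal exponent open. The closest work to ours is that of Ma, Wu and Yang [11], who determined the order of the best one-dimensional mixture approximation for several classes of mixing laws. Their upper bound uses local moment matching, and their lower bound uses the rank of trigonometric moment matrices. These methods have since been applied to peak-limited channels [1, 17]. Multivariate moment matching appears in [13]. Our construction is also local, but it uses exactness in frequency, and our lower bound does not go through rank.

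For integration in the Gaussian reproducing kernel Hilbert space, Kuo and Woźniakowski [10] analyzed the Gauss–Hermite rule. Karvonen, Oates and Girolami [9] proved upper and lower bounds for scaled tensor products of these rules. Up to polynomial factors, both have the form $\exp(-c\,n^{1/d})$, with different values of $c$. Our lower bound covers every choice of nodes and convex weights.

Several of our tools come from other subjects. The link between lattice packings and band-limited sampling is due to Petersen and Middleton [12]. Point sets with no low frequencies are studied in physics as stealthy configurations [15]. Our bound on $q_d$ is a weighted Euclidean version of the linear programming bound for spherical designs, as used by Yudin [19]. We apply it to the auxiliary functions of Cohn and Elkies [2], Viazovska [16], and Cohn et al. [3], and our treatment of equality follows the uniqueness argument in [2]. Universal optimality [4] shows that $E_8$ and the Leech lattice minimize Gaussian energy at constant density with equal weights, whereas here the weights and the local density are both free.

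Averaging magnified configurations to obtain a stationary limit is a technique of Sandier and Serfaty [14]. The use of exactness and nonnegative weights to control a remainder, without knowing the nodes, appears for polynomial rules in Dao, De Sa and Ré [6, Theorem 2]. Our Lemma 2 is a band-limited version of that argument. Our main formula has the same structure as Zador's theorem in vector quantization [20], with a different constant and a different functional of the target.

## 3 Mixtures and Quadrature

Write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, $v_d$ for the volume of the unit ball, and $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi\cdot x}dx$. Fix a log-concave probability measure $\Pi$ on $\mathbb R^d$, possibly degenerate. Our target is

$$g=\Pi*\varphi_1=(2\pi)^{-d/2}e^{-V}.$$

Taking $\Pi=\delta_0$ gives the standard Gaussian, with $V(x)=|x|^2/2$. After a dilation, every nondegenerate Gaussian has this form.

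A finitely supported probability measure $\mu=\sum_i a_i\delta_{x_i}$ defines the mixture $f_\mu=\mu*\varphi_{h^2}$. For $h<1$ we have $g=p*\varphi_{h^2}$, where $p=\Pi*\varphi_{1-h^2}$. So $\mu$ can be viewed as a quadrature rule for $p$. We consider five measures of error and attach a number $b$ to each.

| Error | $b$ |
|---|---|
| $H^2=\int(\sqrt{f_\mu}-\sqrt g)^2$, $\quad\mathrm{KL}=\int f_\mu\log(f_\mu/g)$, $\quad\chi^2=\int(f_\mu-g)^2/g$ | $1/2$ |
| $\Vert f_\mu-g\Vert_1$, $\quad\Vert f_\mu-g\Vert_2/\Vert g\Vert_2$ | $1$ |

**Definition 1.** For a given measure of error, the *mixture complexity* $n(h,\epsilon)$ is the least number of atoms of a probability measure $\mu$ whose error is at most $\epsilon$.

Set $L=\log(1/\epsilon)$. All asymptotic statements refer to an arbitrary sequence $(h,\epsilon)\to(0,0)$, with $d$ and $\Pi$ fixed. We assume no relation between $h$ and $\epsilon$.

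### 3.1 Band-Limited Rules

**Definition 2.** A nonnegative Radon measure $\nu$ on $\mathbb R^d$ is *exact up to frequency $r$* if

$$\int\psi\,d\nu=\int\psi\,dx$$

for every Schwartz function $\psi$ whose Fourier transform has compact support in $\{|\xi|<r\}$. We require the left side to converge absolutely. The set of these measures is $\mathcal E_r$, and the points of $\operatorname{supp}\nu$ are the *nodes* of $\nu$.

The set $\mathcal E_r$ is invariant under translations. Contracting a rule in $\mathcal E_1$ by a factor $r$, and dividing its weights by $r^d$, gives a rule in $\mathcal E_r$.

Lattices provide examples. Let $\Lambda$ be a lattice with minimum distance at least 1, and let $\Lambda^*$ be its dual. Poisson summation shows that

$$\nu_\Lambda=\frac1{\operatorname{covol}\Lambda}\sum_{x\in\Lambda^*}\delta_x\ \in\ \mathcal E_1. \tag{1}$$

This rule has $\operatorname{covol}\Lambda$ nodes per unit volume.

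Let $N(T)$ be the least number of nodes that a rule in $\mathcal E_1$ can have in an open axis-parallel cube of side $T$. Subdividing a cube gives $N(T')\ge\lfloor T'/T\rfloor^dN(T)$. Hence the following limit exists:

$$q_d:=\lim_{T\to\infty}\frac{N(T)}{T^d}=\sup_{T>0}\frac{N(T)}{T^d}. \tag{2}$$

Theorem 3 will show that $0<q_d<\infty$.

### 3.2 Patched Quadrature

Smoothing a rule in $\mathcal E_r$ with $\varphi_{h^2}$ gives the constant 1, plus a ripple of size roughly $e^{-2\pi^2h^2r^2}$. A larger ripple is affordable where $g$ is small. This suggests using, near a point $u$, the frequency $r(u)\ge0$ defined by

$$2\pi^2h^2\,r(u)^2=b\,(L-V(u))_+ .$$

Such a rule costs about $q_d\,r(u)^d$ nodes per unit volume, so we set

$$Z=\int r(u)^d\,du=\Big(\frac{b}{2\pi^2h^2}\Big)^{d/2}\int(L-V)_+^{d/2}. \tag{3}$$

To realize this count, we split $p$ into smooth overlapping pieces and discretize each piece with its own rule. Appendix A describes the nodes and weights, and Appendix B contains the proofs.

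**Theorem 1.** *For each of the five measures of error, $\limsup n(h,\epsilon)/Z\le q_d$.*

### 3.3 Local Limits

To prove the converse, we magnify an arbitrary mixture around a point $u$ with $r(u)>0$. Define

$$\mu^u=\frac{r(u)^d}{p(u)}\sum_i a_i\,\delta_{r(u)(x_i-u)}.$$

Let $U$ be a random point with density $r^d/Z$. We give Radon measures the vague topology, which is convergence against continuous functions of compact support. We fix a complete metric $\operatorname{dist}$ for this topology.

A random measure is *stationary* if its law is invariant under translations. Its *intensity* is its expected number of nodes per unit volume.

**Theorem 2.** *Suppose that $\mu$ has $n$ atoms and error at most $\epsilon$, and that $n/Z\to c<\infty$. Along a subsequence, $\mu^U$ converges in distribution to a stationary random measure that lies in $\mathcal E_1$ almost surely and has intensity at most $c$.*

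No exact rule is sparser than (2) allows, so the two theorems give our main result.

**Corollary 1.** *In every dimension, and for each of the five measures of error,*

$$n(h,\epsilon)=(1+o(1))\;q_d\Big(\frac{b}{2\pi^2h^2}\Big)^{d/2}\int\Big(\log_+\frac{g(x)}{\epsilon}\Big)^{d/2}dx .$$

### 3.4 Lattice Quadrature

It remains to evaluate $q_d$. Call a real, even Schwartz function $F$ *admissible* if $F(0)>0$, $\hat F\ge0$, and $F(\xi)\le0$ for $|\xi|\ge1$. These are the conditions in the Cohn–Elkies bound for sphere packing [2].

**Theorem 3.** *For every admissible $F$ and every lattice $\Lambda$ with minimum distance at least 1,*

$$\frac{\hat F(0)}{F(0)}\le q_d\le\operatorname{covol}\Lambda .$$

*In particular, $q_d\ge v_d2^{-d}$.*

We combine this with the following published result.

**Theorem 4 (Viazovska [16]; Cohn, Kumar, Miller, Radchenko and Viazovska [3]).** *Let $(d,R)$ be $(8,\sqrt2)$ or $(24,2)$. There is a real radial Schwartz function $F_d$ on $\mathbb R^d$ with $F_d(0)=\hat F_d(0)=1$, $\hat F_d\ge0$, and $F_d(x)\le0$ for $|x|\ge R$. Moreover, $\hat F_8(x)\ne0$ unless $|x|^2$ is a positive even integer.*

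In the plane, the bound $0.28868$ on center density in [2] comes from an admissible function with $F(0)/(4\hat F(0))\le0.28868$.

**Corollary 2.** *We have $q_1=1$, $q_8=2^{-4}$, $q_{24}=2^{-24}$, and $0.86601\le q_2\le\sqrt3/2<0.86603$.*

In dimension 8 we can also describe the optimal mixtures. Let $\mathcal L$ be the set of images of the measure $16\sum_{x\in\sqrt2E_8}\delta_x$ under isometries of $\mathbb R^8$.

**Theorem 5.** *Let $d=8$. If $\mu$ has error at most $\epsilon$ and $(1+o(1))\,n(h,\epsilon)$ atoms, then $\operatorname{dist}(\mu^U,\mathcal L)\to0$ in probability.*

Thus, near a typical point, the mass of $\mu$ sits on a scaled copy of $E_8$ and is divided equally among its points.

## 4 Gaussian Targets

For a Gaussian target the integral in Corollary 1 has a closed form. Put $\theta_d=v_d2^{-d}/q_d$. By Theorem 3, $\theta_d$ lies between the best lattice packing density and the Cohn–Elkies bound on packing density.

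**Corollary 3.** *For $g=\varphi_1$,*

$$n(h,\epsilon)=\frac{1+o(1)}{d!\,\theta_d}\left(\frac{\sqrt b\,\log(1/\epsilon)}{2h}\right)^d .$$

This is a joint limit, so it also controls the exponential rate at a fixed small width. Let $\epsilon_n(h)$ be the infimum of the error over mixtures with $n$ components. As $h\to0$, the lower and upper limits in $n$ of $n^{-1/d}\log(1/\epsilon_n(h))$ are both asymptotic to $2h(d!\,\theta_d)^{1/d}/\sqrt b$.

**Comparison with product rules.** Kullback–Leibler divergence is additive over products. By the case $d=1$, the smallest product rule with divergence at most $\epsilon$ therefore has $(1+o(1))(L/(\sqrt8h))^d$ nodes. It exceeds the optimum by the factor $d!\,\theta_d$.

| $d$ | Lattice | $\theta_d$ | $d!\,\theta_d$ |
|---|---|---|---|
| 1 | $\mathbb Z$ | $1$ | $1$ |
| 2 | hexagonal | $\approx0.9069$ | $\approx1.814$ |
| 8 | $E_8$ | $\pi^4/384$ | $105\pi^4\approx10228$ |
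| 24 | Leech | $\pi^{12}/12!$ | $\approx1.2\times10^{21}$ |

**Kernel quadrature and constellations.** Two related problems reduce to Corollary 3.

**Corollary 4.**

*(a) Consider integration against $\mathcal N(0,I_d)$ in the Hilbert space with reproducing kernel $e^{-|x-y|^2/(2\ell^2)}$. As $\ell,\epsilon\to0$, the least number of nodes of a rule with convex weights whose worst-case error is at most $\epsilon$ times the norm of the integration functional is*

$$\frac{1+o(1)}{d!\,\theta_d}\left(\frac{\log(1/\epsilon)}{\sqrt2\,\ell}\right)^d .$$

*(b) Consider the channel $Y=X+\mathcal N(0,I_d)$ with $\mathbf E|X|^2\le d\rho$. As $\rho\to\infty$ and $\epsilon\to0$, the least support size of an input with $I(X;Y)\ge\frac d2\log(1+\rho)-\epsilon$ is*

$$\frac{1+o(1)}{d!\,\theta_d}\left(\sqrt{\rho/8}\,\log(1/\epsilon)\right)^d .$$

## 5 Conclusion

We found the leading term of the number of narrow Gaussian components needed to approximate a smoothed log-concave density. It is an explicit functional of the target times the density $q_d$ of the sparsest positive band-limited rule. Sphere packing determines $q_d$ in dimensions 1, 8 and 24, and in dimension 8 it also determines the local shape of optimal mixtures.

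Some questions are not settled here. In other dimensions we characterize $q_d$ and bound it, but do not evaluate it. Theorem 3 gives its value in any dimension where a lattice attains the Cohn–Elkies bound. At a fixed width $h$, we determine the exponential rate only up to a factor that tends to 1 as $h\to0$. Finally, our lower bound uses nonnegative weights, so it does not cover kernel quadrature with signed weights.

## A Patched construction

In this appendix and in Sections B.1 and B.2, we dilate space by $\sigma=1/h$ and keep the same letters for the dilated objects. The five errors, the number $Z$ and the law of $\mu^U$ are unchanged. If $\Pi_\sigma$ is the dilate of $\Pi$, then

$$f_\mu=\mu*\varphi_1,\qquad g=\Pi_\sigma*\varphi_{\sigma^2}=(2\pi\sigma^2)^{-d/2}e^{-V},\qquad p=\Pi_\sigma*\varphi_{\sigma^2-1},\qquad 2\pi^2r^2=b(L-V)_+ .$$

The function $\Psi(t)=\sigma^{-d}\int(t-V)_+^{d/2}$ does not depend on $\sigma$, and $Z=(b/2\pi^2)^{d/2}\sigma^d\Psi(L)$.

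Fix $\eta\in(0,1/2)$ and set $\tau^2=1/\eta$. Constants $C$ may depend on $d$, $\Pi$ and $\eta$, but not on $\sigma$ or $L$. Both $\sigma$ and $L$ are taken sufficiently large.

Let $p_0=\Pi_\sigma*\varphi_{\sigma^2-\tau^2-1}$, so that $p=p_0*\varphi_{\tau^2}$ and $p_0\le C\sigma^{-d}$. Put $w=2\sqrt{(1+\tau^2)L}$, and tile $\mathbb R^d$ by cubes $Q$ of side $w/\eta$. Let $c_Q$ be the center of $Q$, and let $Q^+$ be the concentric open cube of side $w/\eta+4w$.

Call $Q$ *active* if it contains a point where $V\le(1+\eta)L$. For an active cube, define $r_Q>0$ by

$$2\pi^2(1-\eta)^4r_Q^2=b\big((1+2\eta)L-V(c_Q)\big). \tag{4}$$

We check in Section B.1 that the right side tends to infinity. By (2) and scaling, there is a rule $\nu_Q\in\mathcal E_{r_Q}$ with at most $q_d\,r_Q^d\operatorname{vol}(Q^+)$ nodes in $Q^+$. Define

$$\tilde\mu(dx)=\sum_{Q\text{ active}}\mathbf 1_{Q^+}(x)\left(\int_Qp_0(u)\,\varphi_{\tau^2}(x-u)\,du\right)\nu_Q(dx). \tag{5}$$

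The patched rule is $\tilde\mu$ divided by its total mass. In dimensions 1, 8 and 24, each $\nu_Q$ can be a scaled translate of the lattice rule (1).

## B Proofs

### B.1 Proof of Theorem 1

The first lemma collects properties of the target, and the second collects properties of exact rules.

**Lemma 1 (Regularity of the target).**

*(a) $V$ is nonnegative and convex, and $|\nabla V|^2\le2V/\sigma^2$. Hence $\min(V,t)$ is Lipschitz with constant $\sqrt{2t}/\sigma$.*

*(b) For $t\ge1$, we have $\operatorname{vol}\{V\le t\}\le C\sigma^dt^d$ and $\int e^{-\max(V,t)}\le C\sigma^dt^de^{-t}$.*

*(c) For fixed $a\ge1$, we have $\Psi(aL)\le(a^{3d/2}+o(1))\Psi(L)$.*

*(d) We have $0\preceq-\nabla^2\log p\preceq(\sigma^2-1)^{-1}I$. Uniformly on $\{V\le L\}$, we have $p\ge\sigma^{-d}e^{-V-o(L)}$ and $|\nabla\log p|\le C\sqrt L/\sigma$.*

*Proof.* Let $X\sim\Pi_\sigma$ and $V_v(x)=-\log\mathbf E\,e^{-|x-X|^2/(2v)}\ge0$. This function is convex because convolution preserves log-concavity. Let $\mathbf E_x$ denote expectation under the law of $X$ reweighted by $e^{-|x-X|^2/(2v)}$. Differentiation gives

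$$\nabla V_v(x)=\frac{\mathbf E_x[x-X]}v,\qquad\nabla^2V_v(x)=\frac Iv-\frac{\operatorname{Cov}_x(X)}{v^2}.$$

By Jensen's inequality, $e^{V_v(x)}=\mathbf E_xe^{|x-X|^2/(2v)}\ge e^{v|\nabla V_v(x)|^2/2}$. Taking $v=\sigma^2$ proves (a).

Next, $p=(2\pi(\sigma^2-1))^{-d/2}e^{-V_{\sigma^2-1}}$, and Jensen's inequality gives $V_{\sigma^2-1}\le\frac{\sigma^2}{\sigma^2-1}V$. Together with the bounds above, this proves (d).

For (b) and (c) we may take $\sigma=1$. A convex $V$ with $\int e^{-V}<\infty$ grows at least linearly, which gives the volume bound. The rest of (b) follows from

$$\int e^{-\max(V,t)}=\int_t^\infty e^{-t'}\operatorname{vol}\{V\le t'\}\,dt'.$$

Let $V$ attain its minimum $V_{\min}$ at $x_0$. For $a\ge1$, convexity gives $V(x_0+ay)-V_{\min}\ge a(V(x_0+y)-V_{\min})$. A change of variables yields $\Psi(V_{\min}+at)\le a^{3d/2}\Psi(V_{\min}+t)$, which implies (c). ∎

Applying part (a) with $t=3L$ gives a consequence that we use several times:

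$$V(x)\le2L\ \text{ and }\ |x-y|\le C\sqrt L\quad\Longrightarrow\quad|V(x)-V(y)|\le CL/\sigma=o(L). \tag{6}$$

**Lemma 2 (Exact rules).**

*(a) If $r\ge1/2$, every $\nu\in\mathcal E_r$ gives each unit cube mass at most $C$, and $\mathcal E_r$ is vaguely compact.*

*(b) If $r\ge1$, $\nu\in\mathcal E_r$ and $s\in[1-\eta,1]$, then*

$$\sup_x|\varphi_s*\nu(x)-1|\le Ce^{-2\pi^2(1-\eta)^4r^2}.$$

*Proof.* Take the squared modulus of the Fourier transform of a sufficiently narrow smooth bump, and multiply it by a constant. This gives a Schwartz function $\psi_0\ge\mathbf 1_{[0,1]^d}$ whose Fourier transform has compact support in $\{|\xi|<1/2\}$. Exactness on translates of $\psi_0$ bounds the mass of each unit cube by $\int\psi_0$.

This bound implies relative compactness. It also makes the tails of the integral of a Schwartz function uniformly small, so exactness passes to vague limits. This proves (a).

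For (b), fix a smooth function $\kappa$ with compact support in the open unit ball, equal to 1 on $\{|\xi|\le1-\eta\}$. Write $\varphi_s=\psi+\psi_1$, where $\hat\psi(\xi)=e^{-2\pi^2s|\xi|^2}\kappa(\xi/r)$. Exactness gives $\psi*\nu\equiv1$.

The function $\hat\psi_1$ vanishes for $|\xi|\le(1-\eta)r$. Its derivatives of order at most $d+1$ are bounded by $C(1+|\xi|)^{d+1}e^{-2\pi^2s|\xi|^2}$. On its support, $s|\xi|^2\ge s\eta|\xi|^2+(1-\eta)^4r^2$. Fourier inversion therefore gives

$$|\psi_1(x)|\le C(1+|x|)^{-d-1}e^{-2\pi^2(1-\eta)^4r^2}.$$

Integrating translates of this bound against $\nu$, and using (a), proves (b). ∎

*Proof of Theorem 1.* We first count the nodes of (5). By (6), $V$ varies by $o(L)$ on an active cube. So the right side of (4) is at least $b\eta L-o(L)$, and $r_Q\ge1$. It is also at most $b((1+3\eta)L-V(u))$ for every $u\in Q$. The number of nodes is therefore at most

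$$(1+4\eta)^dq_d\sum_{Q\text{ active}}r_Q^d\operatorname{vol}(Q)\le\frac{(1+4\eta)^d}{(1-\eta)^{2d}}\cdot\frac{\Psi((1+3\eta)L)}{\Psi(L)}\cdot q_dZ. \tag{7}$$

Next we show that $\tilde f=\tilde\mu*\varphi_1$ satisfies

$$|\tilde f(y)-g(y)|\le C\,g(y)\,e^{-b(L-V(y))_+}\qquad\text{for all }y. \tag{8}$$

Let $s=\tau^2/(1+\tau^2)\ge1-\eta$ and $m=u+s(y-u)$. Completing the square gives

$$\varphi_{\tau^2}(x-u)\,\varphi_1(y-x)=\varphi_{1+\tau^2}(y-u)\,\varphi_s(x-m).$$

Define $J(u,y)=\int_{Q^+}\varphi_s(x-m)\,\nu_Q(dx)$ if $u$ lies in an active cube $Q$, and $J(u,y)=0$ otherwise. Then

$$\tilde f(y)-g(y)=\int p_0(u)\,\varphi_{1+\tau^2}(y-u)\,\big(J(u,y)-1\big)\,du. \tag{9}$$

Lemma 2(a) gives $0\le J\le C$. Since $g=p_0*\varphi_{1+\tau^2}$, this proves (8) when $V(y)\ge L$.

Now suppose that $V(y)<L$. The part of (9) with $|u-y|>w$ has absolute value at most

$$C\sigma^{-d}e^{-w^2/(4(1+\tau^2))}=C\sigma^{-d}e^{-L}\le Cg(y)e^{-b(L-V(y))}.$$

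If $|u-y|\le w$, then (6) shows that the cube $Q$ containing $u$ is active and that $V(c_Q)=V(y)+o(L)$. By (4) and Lemma 2(b),

$$|\varphi_s*\nu_Q(m)-1|\le Ce^{-b(L-V(y))}.$$

The point $m$ is at distance at least $w$ from the complement of $Q^+$. By Lemma 2(a), restricting the integral to $Q^+$ changes it by at most $Ce^{-w^2/4}\le Ce^{-L}$. Hence $|J(u,y)-1|\le Ce^{-b(L-V(y))}$, and (8) follows.

Finally we normalize. Let $M=\int\tilde f$. By Lemma 1(b), $\int g\,e^{-(L-V)_+}\le CL^de^{-L}$.

If $b=1/2$, then (8) gives $\int(\tilde f-g)^2/g\le CL^de^{-L}$, and in particular $M\to1$. The $\chi^2$ error of $\tilde f/M$ equals $M^{-2}\operatorname{Var}_g(\tilde f/g)$, which is at most $CL^de^{-L}$. The same bound holds for the other two errors because $H^2\le\mathrm{KL}\le\chi^2$.

If $b=1$, then (8) reads $|\tilde f-g|\le C\sigma^{-d}e^{-\max(V,L)}$. Also $\|g\|_2^2$ is a constant multiple of $\sigma^{-d}$. By Lemma 1(b), each of $\|\tilde f-g\|_1$, $|M-1|$ and $\|\tilde f-g\|_2/\|g\|_2$ is at most $CL^de^{-L}$. Both errors of $\tilde f/M$ therefore satisfy the same bound.

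Run the construction with $(1+\eta)L$ in place of $L$. The error is then eventually below $\epsilon$. By (7) and Lemma 1(c), $\limsup n(h,\epsilon)/Z$ is at most $q_d$ times a factor that tends to 1 as $\eta\to0$. ∎

### B.2 Proof of Theorem 2

Write $f=f_\mu$. We first express all five hypotheses as a single weighted bound.

**Lemma 3.** *Let $\omega=\exp((1-b)\min(V,L))$. If $\mu$ has error at most $e^{-L}$, then*

$$\int|f-g|\,\omega\le CL^de^{-bL}.$$

*Proof.* For the $L^1$ error this is immediate. For the relative $L^2$ error, we use that $f$ and $g$ both have mass 1. By Lemma 1(b),

$$\|f-g\|_1=2\int(g-f)_+\le2\operatorname{vol}\{V\le L\}^{1/2}\|f-g\|_2+2\int_{V>L}g\le CL^de^{-L}.$$

In the remaining cases $b=1/2$ and $H^2\le e^{-L}$. Use the inequality $|f-g|\le(\sqrt f-\sqrt g)^2+2\sqrt g\,|\sqrt f-\sqrt g|$. Since $\omega\le e^{L/2}$, the first term contributes at most $e^{-L/2}$. By Cauchy–Schwarz, the second contributes at most $2e^{-L/2}(\int g\omega^2)^{1/2}$. Lemma 1(b) gives $\int g\omega^2\le CL^d$. ∎

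Let $\Omega=\{V\le(1-\eta)L\}$, which is convex. By Lemma 1(c),

$$\mathbf P(U\in\Omega)\ge\frac{\Psi((1-\eta)L)}{\Psi(L)}\ge(1-\eta)^{3d/2}-o(1). \tag{10}$$

By the definition of $r$ and Lemma 1(a), on $\Omega$ we have

$$\sqrt L/C\le r\le\sqrt L,\qquad|\nabla\log r|\le\frac{C}{\sigma\sqrt L}. \tag{11}$$

**Lemma 4 (Local exactness).** *There are sets $G\subset\Omega$ such that $\mathbf P(U\in\Omega\setminus G)\to0$ and $\sup_{u\in G}\operatorname{dist}(\mu^u,\mathcal E_{1-\eta})\to0$.*

*Proof.* Define the local error $A=|f-g|*\varphi_{\tau^2-1}$.

*Step 1: deconvolution.* Fix $\xi\in\mathbb R^d$ and put $k=-2\pi\xi$. Extend Gaussian densities analytically, and set $K(y)=e^{-\tau^2|k|^2/2}\varphi_{\tau^2-1}(y-i\tau^2k)$. Since $\tau^2/(\tau^2-1)=1/(1-\eta)$, direct computation gives

$$K*\varphi_1(x)=e^{-2\pi i\xi\cdot x}\varphi_{\tau^2}(x),\qquad|K(y)|=e^{2\pi^2|\xi|^2/(1-\eta)}\varphi_{\tau^2-1}(y).$$

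We have $(\mu-p)*\varphi_1=f-g$. Hence, for every $v\in\mathbb R^d$,

$$\left|\int e^{-2\pi i\xi\cdot x}\varphi_{\tau^2}(x-v)\,(\mu-p)(dx)\right|\le e^{2\pi^2|\xi|^2/(1-\eta)}A(v). \tag{12}$$

*Step 2: choice of $G$.* The function $\log\omega$ is Lipschitz with constant $a=\sqrt{2L}/\sigma$. The inequality $a|x|\le a^2\tau^2+|x|^2/(4\tau^2)$ gives

$$\int e^{a|x|}\varphi_{\tau^2-1}(x)\,dx\le Ce^{a^2\tau^2}=e^{o(L)}.$$

Lemma 3 therefore implies $\int\omega A\le e^{-bL+o(L)}$.

To cancel the slope of $p$ at $u$, we will center the window in (12) at

$$u'=u-\tau^2\nabla\log p(u).$$

Since $p$ is log-concave, the map $u\mapsto u'$ is injective and has Jacobian determinant at least 1. Thus $\int\omega(u')A(u')\,du\le e^{-bL+o(L)}$. Define

$$G=\{u\in\Omega:\ \omega(u')A(u')\le\sigma^{-d}e^{-bL+\eta^2L/4}\}.$$

By Markov's inequality, $\operatorname{vol}(\Omega\setminus G)\le\sigma^de^{-\eta^2L/4+o(L)}$. The density of $U$ is at most $\sigma^{-d}L^{d/2}$, so $\mathbf P(U\in\Omega\setminus G)\to0$.

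For $u\in G$, Lemma 1(d) gives $|u-u'|\le C\sqrt L/\sigma$. It follows that $\omega(u')=\omega(u)e^{o(L)}$ and $\varphi_{\tau^2}(u-u')=e^{o(L)}$. Using the lower bound on $p$ in Lemma 1(d), we obtain, uniformly on $G$,

$$\frac{A(u')}{p(u)\,\varphi_{\tau^2}(u-u')}\le\exp\Big(-b(L-V(u))+\frac{\eta^2L}4+o(L)\Big). \tag{13}$$

*Step 3: passage to the limit.* Take any sequence of points $u\in G$ and write $r=r(u)$. Define

$$W(z)=\frac{\varphi_{\tau^2}(u+z/r-u')}{\varphi_{\tau^2}(u-u')}=\exp\Big(-\frac{z\cdot\nabla\log p(u)}r-\frac{|z|^2}{2\tau^2r^2}\Big),$$

and let

$$\alpha(dz)=W(z)\,\mu^u(dz),\qquad\beta(z)=W(z)\,\frac{p(u+z/r)}{p(u)}.$$

By Lemma 1(d) and (11), $W\to1$ locally uniformly. The Hessian bounds in Lemma 1(d) give $e^{-|z|^2/r^2}\le\beta(z)\le1$.

Apply (12) with $v=u'$ and $\xi=r\zeta$, where $|\zeta|\le1-\eta$. The exponential factor in (12) is at most $e^{(1-\eta)b(L-V(u))}$. Since $b(L-V(u))\ge\eta L/2$, the bound (13) yields

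$$\sup_{|\zeta|\le1-\eta}|\hat\alpha(\zeta)-\hat\beta(\zeta)|\le r^d\exp\Big(-\eta b(L-V(u))+\frac{\eta^2L}4+o(L)\Big)\le e^{-\eta^2L/4+o(L)}.$$

Consequently, if $\psi$ is a Schwartz function with Fourier support in $\{|\zeta|<1-\eta\}$, then

$$\int\psi\,d\alpha-\int\psi\beta\,dz\to0,$$

uniformly over translates of $\psi$.

Taking $\psi=\psi_0$ from Lemma 2 and using $\beta\le1$, we see that $\alpha$ gives every unit cube mass at most $C$. So every subsequence has a further subsequence on which $\alpha$ converges vaguely to some $\nu$. The bound on cubes gives $\int\psi\,d\alpha\to\int\psi\,d\nu$, and dominated convergence gives $\int\psi\beta\to\int\psi$. Hence $\nu\in\mathcal E_{1-\eta}$.

Since $W\to1$ locally uniformly, $\mu^u$ converges to $\nu$ as well. The points $u\in G$ were arbitrary, so the lemma follows. ∎

*Proof of Theorem 2.* As $\eta\downarrow0$, the compact sets $\mathcal E_{1-\eta}$ decrease to $\mathcal E_1$. They therefore eventually lie in any given neighborhood of $\mathcal E_1$. The law of $\mu^U$ does not depend on $\eta$, so (10) and Lemma 4 show that $\operatorname{dist}(\mu^U,\mathcal E_1)\to0$ in probability. Because $\mathcal E_1$ is compact, the laws of $\mu^U$ are tight. Along a subsequence they converge to the law of a random $\nu\in\mathcal E_1$.

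To prove stationarity, fix $z\in\mathbb R^d$ and let $Su=u+z/r(u)$. By (11) and Lemma 1, uniformly for $u\in\Omega$,

$$DS(u)\to I,\qquad r(Su)/r(u)\to1,\qquad p(Su)/p(u)\to1.$$

As $\Omega$ is convex, $S$ is eventually injective on $\Omega$. The change of variables formula shows that $S$ carries the restriction of the law of $U$ to $\Omega$ to its restriction to $S\Omega$, up to a factor $1+o(1)$. By (10), and since $\eta$ is arbitrary, the total variation distance between the laws of $SU$ and $U$ tends to 0. So $\mu^{SU}$ also converges in distribution to $\nu$. (Its value on the event $r(SU)=0$, whose probability vanishes, is immaterial.)

On the other hand, for $u\in\Omega$ the measure $\mu^{Su}$ is obtained by translating $\mu^u$ by $-z$, then dilating and multiplying by factors $1+o(1)$. Hence $\nu$ and its translate have the same law.

To bound the intensity, let $O=(-T/2,T/2)^d$, and let $\#_O$ count nodes in $O$. For an atom $x_i$, put

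$$B_i=\{u\in\Omega:\ r(u)(x_i-u)\in O\}.$$

By (11), $r$ is constant on $B_i$ up to a factor $1+o(1)$, uniformly in $i$. Also $B_i\subset x_i-O/\inf_{B_i}r$. Thus $\int_{B_i}r^d\le(1+o(1))T^d$, and

$$\mathbf E\big[\#_O(\mu^U)\,\mathbf 1_{U\in\Omega}\big]=\frac1Z\sum_i\int_{B_i}r^d\le(c+o(1))T^d.$$

The function $\#_O$ is vaguely lower semicontinuous. Indeed, disjoint open balls around finitely many nodes of a limit measure eventually all carry mass. For each integer $j$, the portmanteau theorem and (10) now give

$$\mathbf E\min(j,\#_O(\nu))\le cT^d+j\big(1-(1-\eta)^{3d/2}\big).$$

Letting $\eta\to0$ and then $j\to\infty$ shows that the intensity is at most $c$. ∎

*Proof of Corollary 1.* Let $c=\liminf n(h,\epsilon)/Z$, which is finite by Theorem 1. Apply Theorem 2 to optimal mixtures along a subsequence that attains $c$. The limit lies in $\mathcal E_1$, so it has at least $N(T)$ nodes in an open cube of side $T$. Thus $c\ge N(T)/T^d$ for all $T$, and $c\ge q_d$. With Theorem 1, this gives $n(h,\epsilon)/Z\to q_d$.

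In the original coordinates, $\log(g/\epsilon)=L-V-\frac d2\log(2\pi)$. By Lemma 1(c), this constant shift changes the integral in (3) by a factor $1+o(1)$. ∎

### B.3 Proof of Theorem 3

**Lemma 5.** *Let $\nu$ be a stationary random element of $\mathcal E_1$ with finite intensity $\lambda$, and let $F$ be admissible with $\hat F(0)>0$. Then $\lambda\ge\hat F(0)/F(0)$. If equality holds, then almost surely every node has weight $1/\lambda$, and $\hat F(x-y)=0$ for all distinct nodes $x,y$.*

*Proof.* Finite intensity implies that $\nu=\sum_xa_x\delta_x$ has locally finite support almost surely. Let $B=[0,1)^d$. The measure $\mathbf E\nu$ is a multiple of Lebesgue measure, and exactness shows that the multiple is 1. So $\mathbf E\sum_{x\in B}a_x=1$.

Define the autocorrelation measure

$$\Gamma=\mathbf E\sum_{x\in B}\sum_ya_xa_y\,\delta_{y-x}.$$

It is tempered by Lemma 2(a). By stationarity it is symmetric, and for every Schwartz function $\psi$,

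$$\mathbf E\Big|\int\psi\,d\nu\Big|^2=\iint\overline{\psi(x)}\,\psi(x+z)\,dx\,\Gamma(dz).$$

So $\Gamma$ is positive definite. By the Bochner–Schwartz theorem, $\hat\Gamma$ is a nonnegative tempered measure, and the last display equals $\int|\hat\psi|^2d\hat\Gamma$.

When $\hat\psi$ has compact support in the open unit ball, exactness shows that this quantity is $|\hat\psi(0)|^2$. Hence $\hat\Gamma=\delta_0$ on that ball. Since $F\le0$ outside the ball and $\hat F\ge0$ everywhere,

$$F(0)\ \ge\ \int F\,d\hat\Gamma\ =\ \mathbf E\sum_{x\in B}\sum_ya_xa_y\hat F(y-x)\ \ge\ \hat F(0)\,\mathbf E\sum_{x\in B}a_x^2\ \ge\ \frac{\hat F(0)}\lambda .$$

The last step is Cauchy–Schwarz, using $\mathbf E\sum_{x\in B}a_x=1$ and $\mathbf E\sum_{x\in B}1=\lambda$.

If the two ends are equal, then almost surely the off-diagonal terms vanish and $a_x=1/\lambda$ for every node $x\in B$. Stationarity extends both conclusions to all nodes. ∎

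*Proof of Theorem 3.* The upper bound follows from (1) and (2). Theorems 1 and 2, applied with $\Pi=\delta_0$, produce a stationary random element of $\mathcal E_1$ with intensity at most $q_d$. Lemma 5 then gives the lower bound, which is trivial if $\hat F(0)=0$.

For the last claim, take $F=\kappa*\kappa$, where $\kappa\ne0$ is smooth, real, even and supported in $\{|\xi|<1/2\}$. This function is admissible, and $\hat F(0)/F(0)=(\int\kappa)^2/\int\kappa^2$. The ratio tends to $v_d2^{-d}$ as $\kappa$ increases to the indicator of that ball. ∎

*Proof of Corollary 2.* For $d=1$, we have $v_12^{-1}=1=\operatorname{covol}\mathbb Z$.

The $E_8$ and Leech lattices have covolume 1, and their minimum distances are $R=\sqrt2$ and $R=2$ [5]. Scaling them by $1/R$ gives $q_d\le R^{-d}$. The admissible function $F_d(R\,\cdot)$ gives $q_d\ge R^{-d}$.

For $d=2$, the hexagonal lattice with minimum distance 1 has covolume $\sqrt3/2$. The function from [2] gives $q_2\ge1/(4\cdot0.28868)>0.86601$. ∎

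### B.4 Proof of Theorem 5

By Theorem 2 and Corollaries 1 and 2, every subsequence has a further subsequence on which $\mu^U$ converges in distribution to a stationary $\nu\in\mathcal E_1$ with intensity at most $1/16$. It suffices to show that $\nu\in\mathcal L$ almost surely.

Take $F=F_8(\sqrt2\,\cdot)$, so that $\hat F(x)=\hat F_8(x/\sqrt2)/16$. Equality holds in Lemma 5. Hence every node has weight 16. By Theorem 4, $|x-y|^2/2$ is an even integer for any two nodes $x,y$.

Fix a node $x_0$ and put $X=(\operatorname{supp}\nu-x_0)/\sqrt2$. By polarization, the vectors of $X$ have integer inner products and even squared norms. The group $\Lambda$ that they generate has the same properties, so it is discrete and is an even integral lattice.

Choose $\psi$ as in Definition 2, with $r=1$ and $\int\psi=1$. Integrate the identity $\psi*\nu\equiv1$ over a ball of radius $t$. By Lemma 2(a), this shows that the ball has $\nu$-mass $(1+o(1))v_8t^8$ as $t\to\infty$. So the nodes have density $1/16$, and $X$ has density 1.

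It follows that $\Lambda$ has full rank and covolume at most 1. Its Gram determinant is a positive integer, so its covolume is exactly 1. Up to isometry, the only even unimodular lattice in $\mathbb R^8$ is $E_8$ [5].

We have shown that $\nu\le\nu'$ for some $\nu'\in\mathcal L$. By (1), $\nu'$ also lies in $\mathcal E_1$. The nonnegative measure $\nu'-\nu$ therefore annihilates every translate of $\psi_0$, and so it vanishes. ∎

### B.5 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Slicing the unit ball of $\mathbb R^{2d}$ gives

$$\int_{\mathbb R^d}(1-|x|^2)_+^{d/2}dx=\frac{v_{2d}}{v_d}=\frac{\pi^d}{d!\,v_d}.$$

With $V(x)=|x|^2/2$, formula (3) becomes $Z=(\sqrt b\,L/h)^d/(d!\,v_d)$. Multiplying by $q_d=v_d2^{-d}/\theta_d$ gives the claim. ∎

*Proof of Corollary 4.* (a) The kernel is a constant multiple of $(\varphi_{\ell^2/2}*\varphi_{\ell^2/2})(x-y)$. Hence the worst-case error of a rule $\mu$, divided by the norm of the integration functional, is

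$$\frac{\|\mu*\varphi_{\ell^2/2}-\varphi_{1+\ell^2/2}\|_2}{\|\varphi_{1+\ell^2/2}\|_2}.$$

After a dilation, this is the relative $L^2$ error for $g=\varphi_1$ and $h^2=\ell^2/(2+\ell^2)$. Apply Corollary 3 with $b=1$.

(b) Suppose that $\mathbf E|X|^2=d\rho'$, and let $f$ be the density of $Y$. Expanding the divergence gives

$$\frac d2\log(1+\rho)-I(X;Y)=\mathrm{KL}(f\,\|\,\varphi_{1+\rho})+\frac{d(\rho-\rho')}{2(1+\rho)}. \tag{14}$$

For a feasible input, the last term is nonnegative. The lower bound then follows from Corollary 3 with $b=1/2$ and $h=(1+\rho)^{-1/2}$.

For the upper bound, fix $\eta>0$ and put $\rho_1=(1+\eta)\rho$. Choose an input $X$ of least support size with $\mathrm{KL}(f\,\|\,\varphi_{1+\rho_1})\le\epsilon$. Since $f$ and $\varphi_{1+\rho'}$ have the same second moment,

$$\mathrm{KL}(f\,\|\,\varphi_{1+\rho_1})=\mathrm{KL}(f\,\|\,\varphi_{1+\rho'})+\mathrm{KL}(\varphi_{1+\rho'}\,\|\,\varphi_{1+\rho_1}).$$

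Both terms on the right are at most $\epsilon$. The second forces $(1+\rho')/(1+\rho_1)\to1$, so eventually $\rho'\ge\rho$.

Put $a=\sqrt{\rho/\rho'}\le1$. Multiplying by $a$ and adding independent $\mathcal N(0,(1-a^2)I)$ noise maps $f$ to the output density of the input $aX$. The same operation maps $\varphi_{1+\rho'}$ to $\varphi_{1+\rho}$. The input $aX$ meets the power constraint with equality, so by data processing and (14) it is within $\epsilon$ of capacity. By Corollary 3, its support size is at most $(1+\eta)^{d/2}+o(1)$ times the claimed value. Letting $\eta\to0$ completes the proof. ∎
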